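\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ep}{\epsilon}
\newcommand{\fisher}{\mathcal I}
\newcommand{\ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\dlim}{\xrightarrow{d}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\tdp}{\theta_n^{DP}}
\newcommand{\that}{\hat\theta_n}

\title{Private M-Estimation at the Optimal Noise Scale\\ via Recentered Exponential Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cho and Awan recently derived limit laws and confidence regions for the exponential mechanism under $\ep_n$-Gaussian differential privacy. For smooth losses that are convex but not strongly convex, their balanced tuning has a mechanism error of order $(\ep_n n)^{-2/3}$. We show that $O(\log\log(\ep_n n))$ recentered draws from the same mechanism reduce the error to the optimal order $(\ep_n n)^{-1}$, with a centered Gaussian limit whose covariance cannot be improved in general. The loss need not be differentiable. If the population risk is smooth and the model is nondegenerate, the optimal order holds for every bounded budget and the Gaussian limit holds for every vanishing budget, as long as $\ep_n n\to\infty$. At a fixed budget, no private mechanism has such a conditional limit for the median. We also prove that the best worst-case error attainable with $K$ draws has order $(\ep_n n)^{-(1-3^{-K})}$, so the number of draws is of optimal order. The Gaussian approximation extends to growing dimension. In fixed dimension it yields asymptotically exact confidence regions that spend a vanishing share of the budget on covariance estimation.
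\end{abstract}

\section{Introduction}\label{sec:intro}

An estimate computed from confidential records is of little use without a statement of its uncertainty. Under differential privacy (DP; \citealp{DMNS06}), that statement must include the noise that protects the records. One therefore wants noise that is as small as privacy permits and whose distribution is known.

The exponential mechanism (ExpMech; \citealp{MT07}) privatizes an M-estimator by sampling from a Gibbs density built on the empirical loss. \citet{GLL22} calibrated it for Gaussian differential privacy (GDP; \citealp{DRS22}). Their calibration requires loss differences to be $L$-Lipschitz and the objective to be strongly convex on every dataset. When the second requirement fails, as it does in regression, they add a quadratic penalty and obtain the regularized exponential mechanism (RegExpMech).

\citet{CCA26} determined the joint limit of the sampling error and the mechanism error for these mechanisms, and derived confidence regions from it. Let $H$ be the Hessian of the population risk. For $\mu$-strongly convex losses, their mechanism error has normalization $\ep_n n$ and limiting covariance $L^2H^{-1}/\mu$. For convex losses, every normalization they obtain is $o(\ep_n n)$, and balancing noise against regularization bias gives $(\ep_n n)^{2/3}$. They point out that this falls short of the minimax benchmark. Their theory also requires a fixed dimension and a locally Lipschitz Hessian for each loss, which excludes the quantile, hinge and Huber losses.

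This paper closes the gap. We construct an $\ep_n$-GDP estimator $\tdp$ that sees the data only through RegExpMech draws and satisfies
\begin{equation}\label{eq:joint}
\begin{pmatrix}\sqrt n(\that-\theta_0)\\ \ep_n n(\tdp-\that)\end{pmatrix}
\dlim N_{2d}\!\left(0,\begin{pmatrix}H^{-1}\fisher H^{-1}&0\\0&L^2H^{-2}\end{pmatrix}\right).
\end{equation}
Here $\that$ and $\theta_0$ are the empirical and population minimizers, and $\fisher$ is the score covariance.

\subsection{Our Contributions}

The main result is Theorem~\ref{thm:joint}, which gives conditions for \eqref{eq:joint}. It and its companions advance the existing theory in three ways.

\textbf{Optimal Rate and Covariance.}
Under the assumptions of \citet{CCA26}, the limit \eqref{eq:joint} holds for convex losses whenever $\ep_n n\to\infty$. It also improves their strongly convex case, since $H\succeq\mu I_d$ implies $L^2H^{-2}\preceq L^2H^{-1}/\mu$. The estimator needs no curvature bound and releases no Hessian. The underlying conditional approximation has constants that do not depend on the dimension.

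\textbf{Nonsmooth Losses.}
For every convex loss with a smooth risk and nonsingular $H$ and $\fisher$, we prove that the empirical subgradient is approximately linear around $\that$ down to the scale $1/n$, with no logarithmic factor. Consequently the mechanism error is $O_p(1/(\ep_n n))$ for bounded budgets, and \eqref{eq:joint} holds when $\ep_n\to0$. The last condition cannot be removed from the conditional limit, whatever mechanism is used. Our confidence regions are asymptotically exact in both cases.

\textbf{Accuracy versus Number of Draws.}
With $K$ adaptively chosen draws and arbitrary post-processing, the optimal worst-case exponent of $1/(\ep_n n)$ is exactly $1-3^{-K}$. The exponent $2/3$ is thus the first term of a sequence. Reaching the order $1/(\ep_n n)$ takes $\Theta(\log\log(\ep_n n))$ draws.

\subsection{Related Literature}

The closest results come from work on the ExpMech, on private inference, and on optimization.

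\textbf{Exponential Mechanism.}
With the pure-DP calibration, the ExpMech has noise of the same order as the sampling error \citep{AKRS19}. The $K$-norm gradient mechanism of \citet{RA19} has noise of order $1/n$ and a non-Gaussian limit. Their theorem assumes strong convexity and second derivatives, and they note that it does not cover quantile regression. We take the privacy calibration from \citet{GLL22}. From \citet{CCA26} we take the division into conditional and joint asymptotics, and the first-order bias correction, which we apply at moving centers.

\textbf{Uncertainty Quantification under DP.}
For smooth losses, other mechanisms are known to give noise of order $1/(\ep_n n)$, in some cases up to logarithms. They include objective perturbation \citep{CMS11,WKL19}, noisy gradient and Newton methods \citep{ABL23}, and private stochastic gradient descent \citep{XZC25}. A privacy variance proportional to $H^{-2}$ already occurs in this literature. Nonsmooth problems have been approached by resampling \citep{PSLM26} and by methods specific to quantile regression \citep{SWWY25}. We know of no earlier Gaussian limit at the scale $1/(\ep_n n)$ around the empirical minimizer for general nonsmooth convex losses. The classical theory of convex M-estimation \citep{Hab89,Nie92} does not provide one. Its expansions are centered at $\theta_0$, and already for the median their remainder has order $n^{-3/4}$ \citep{Kie67}.

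\textbf{Private and Sequential Optimization.}
Repeated recentering is the localization technique of \citet{BST14}, \citet{FKT20} and \citet{ALD21}; see \citet{LMWRB24} for its use with Gibbs sampling. These works bound excess risk. Weighted averaging of corrected iterates is familiar from stochastic approximation \citep{PJ92} and from private mean estimation \citep{CHHK21}. Our lower bound on the number of draws uses nested hard instances, in the manner of lower bounds for batched optimization \citep{DRY18}.

\subsection{Organization}
Section~\ref{sec:background} fixes notation and defines the estimator. Section~\ref{sec:conditional} analyzes it on fixed datasets and proves its optimality. Section~\ref{sec:jointsec} treats random data and confidence regions, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

\section{Background and Problem Setup}\label{sec:background}

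This section describes the class of losses, the privacy facts that we use, and the recentered mechanism.

\subsection{M-Estimation}

Let $\Theta\subseteq\R^d$ be convex with nonempty interior, and let $f_\theta(s)$ be a real-valued loss, measurable in the record $s\in\mathcal S$. Two conditions are in force throughout:
\begin{itemize}
\item $\theta\mapsto f_\theta(s)$ is convex on $\Theta$ for every $s$;
\item $\theta\mapsto f_\theta(s)-f_\theta(s')$ is $L$-Lipschitz on $\Theta$ for all $s,s'$, where $L>0$ is known.
\end{itemize}
For a dataset $D_n=(s_1,\dots,s_n)$, put $F_n(\theta)=n^{-1}\sum_i f_\theta(s_i)$. Let $\that$ be a measurable minimizer of $F_n$, defined arbitrarily when none exists. For i.i.d.\ records distributed as $S$, the risk is $F(\theta)=\ex f_\theta(S)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\ball(x,R)$ for a closed ball, and $\partial$ for the subdifferential in $\theta$.

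\subsection{Differential Privacy}

Two datasets are neighbors if they differ in one record. A mechanism is $\ep$-GDP if, for all neighbors and at every level, testing between its two output laws is at least as hard as testing $N(0,1)$ against $N(\ep,1)$. We use the following facts from \citet{DRS22}.
\begin{itemize}
\item \textbf{Composition.} An adaptive sequence of $\ep_j$-GDP releases, followed by any post-processing, is $(\sum_j\ep_j^2)^{1/2}$-GDP.
\item \textbf{Gaussian mechanism.} Adding $N(0,(\Delta/\ep)^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\ep$-GDP.
\item \textbf{Group privacy.} On datasets that differ in $j$ records, the output laws of an $\ep$-GDP mechanism are the images of $N(0,1)$ and $N(j\ep,1)$ under a common Markov kernel. Hence their $\chi^2$-divergence is at most $e^{j^2\ep^2}-1$, and the two errors of any test sum to at least $2\Phi(-j\ep/2)$.
\end{itemize}

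\subsection{Private M-Estimation via the Recentered ExpMech}

\begin{proposition}[GDP for log-concave densities, {\citealp[Theorem 4.1]{GLL22}}]\label{prop:gll}
Let $U$ and $\tilde U$ be $\mu$-strongly convex on a convex set, with $U-\tilde U$ being $G$-Lipschitz. Testing between the densities proportional to $e^{-U}$ and $e^{-\tilde U}$ is at least as hard as testing $N(0,1)$ against $N(G/\sqrt\mu,1)$.
\end{proposition}

The target accuracy is
\[
r_n=\frac{L\sqrt d}{\ep_n n}.
\]
For $c\in\R^d$ and $\lambda,\tau>0$, let $\Draw(c,\lambda,\tau)$ be the law on $\Theta$ with density proportional to
\[
\exp\left\{-\frac{d\lambda}{\tau^2}\Big[F_n(\theta)+\frac\lambda2\|\theta-c\|^2\Big]\right\}.
\]
Proposition~\ref{prop:gll}, with $\mu=d\lambda^2/\tau^2$ and $G=d\lambda L/(n\tau^2)$, shows that one such draw is $(\ep_nr_n/\tau)$-GDP. The RegExpMech studied by \citet{CCA26} is $\Draw(0,\mu_n/n,r_n)$ with $\mu_n=o(n)$.

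The quadratic case explains our construction. If $\Theta=\R^d$ and $F_n$ has constant Hessian $H$, a draw $\theta$ satisfies
\begin{equation}\label{eq:quadratic}
\theta+H^{-1}\lambda(\theta-c)\sim N_d\Big(\that,\ \frac{\tau^2}{d}\big(H^{-2}+\lambda^{-1}H^{-1}\big)\Big).
\end{equation}
The corrected draw is most accurate when $\lambda$ is large. But the correction is then as large as $\|c-\that\|$, so the center must already be accurate. Algorithm~\ref{alg:main} first finds a pilot center. It then averages corrected draws whose precision increases geometrically. Each correction involves $H^{-1}$ only through its action on one vector, and one more draw estimates that action.

\begin{algorithm}[ht]
\caption{Recentered Exponential Mechanism}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D_n$, constant $L$, budget $\ep_n$, fixed number $q\ge0$ of reserved releases
\STATE Set $J=\lceil\log_2\max\{2,\log(1/r_n)\}\rceil$, $\Lambda=4^J$, $N_j=\sum_{i=1}^j4^i$, and $\sigma=r_n(N_J+2J+q)^{1/2}$
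\STATE Set $c_0=0$; for $j=1,\dots,J$, sample $c_j\sim\Draw(c_{j-1},\sigma^{2^{1-j}},\sigma)$
\STATE Set the pilot $p=c_J$ and $z_0=p$
\STATE For a unit vector $u$, let $\Probe(u)=\sigma^{-1/2}(\theta'-p)$ with a fresh $\theta'\sim\Draw(p+u,\sigma^{1/2},\sigma)$
\FOR{$j=1,\dots,J$}
\STATE Sample $\theta_j\sim\Draw(z_{j-1},\Lambda,2^{-j}\sigma)$ and set $Y_j=\Lambda(\theta_j-z_{j-1})$
\STATE Set $y_j=\theta_j+\|Y_j\|\,\Probe(Y_j/\|Y_j\|)$ and $z_j=N_j^{-1}\sum_{i=1}^j4^iy_i$
\ENDFOR
\ENSURE $\tdp=z_J$
\end{algorithmic}
\end{algorithm}

The vectors $Y_j$ are nonzero almost surely. The squared GDP parameters of the $3J$ draws sum to $(\ep_nr_n/\sigma)^2(N_J+2J)$. Composition therefore gives the following guarantee.

\begin{proposition}[GDP guarantee for the recentered ExpMech]\label{prop:privacy}
All draws of Algorithm~\ref{alg:main}, together with $q$ further $(\ep_nr_n/\sigma)$-GDP releases, are jointly $\ep_n$-GDP.
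\end{proposition}

\section{Conditional Asymptotics}\label{sec:conditional}

Here the datasets are deterministic and probabilities refer to the mechanism. The dimension $d$, the loss and the constant $L$ may vary with $n$.

\subsection{Assumptions for Conditional Analysis}

Fix constants $0<m\le M$. Let $H$ be a symmetric matrix, possibly depending on $n$, with $mI_d\preceq H\preceq MI_d$. For $R,\eta>0$ define
\begin{equation}\label{eq:rho}
\rho_n(R,\eta)=\sup\Big\{\big(\|g-Hh\|-\eta\|h\|\big)_+:\ \|h\|\le R,\ g\in\partial F_n(\that+h)\Big\}.
\end{equation}
We set $\rho_n(R,\eta)=\infty$ unless $\that$ minimizes $F_n$ and $\ball(\that,R)\subset\operatorname{int}\Theta$. This quantity measures the scale below which $F_n$ stops looking quadratic. Our conditions are as follows.

\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Bounded Minimizers.} $\sup_n\|\that\|<\infty$.
\item[\textbf{(A2)}] \textbf{Local Linearity.} For each $\eta>0$ there is $R>0$ with $\rho_n(R,\eta)=o(r_n)$.
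\end{enumerate}

The conditional assumptions of \citet{CCA26} give $\that\to\theta_0\in\operatorname{int}\Theta$ and $\|\nabla^2F_n(\theta)-H\|\le o(1)+C\|\theta-\theta_0\|$ near $\theta_0$. They therefore imply (A1) and (A2), with $\rho_n(R,\eta)=0$ for large $n$. Condition (A2) also allows $F_n$ to be piecewise linear.

\subsection{Conditional Asymptotics for the Recentered ExpMech}

The limit theorems rest on a bound that is uniform over datasets and dimensions.

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
There are constants $C$ and $\eta_0>0$, depending only on $m$ and $M$, with the following property. Fix $R,B>0$ and $\eta\in(0,\eta_0]$. Suppose $\|\that\|\le B$ and $\rho:=\rho_n(R,\eta)\le Br_n$. Then $\tdp$ can be coupled with $Z\sim N_d(0,I_d)$ so that, for all $x>0$,
\begin{equation}\label{eq:coupling}
\Pr\left(\Big\|\tdp-\that-\frac{L}{\ep_nn}H^{-1}Z\Big\|>xr_n\right)\le\frac{C(\eta+\rho/r_n)}{x}+\iota(r_n).
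\end{equation}
Moreover, for every unit vector $u$ and all $x>0$,
\begin{equation}\label{eq:pilotprobe}
\Pr(\|p-\that\|>J\sigma)\le\iota(r_n),\qquad
\Pr(\|\Probe(u)-H^{-1}u\|>x)\le\frac{C\eta}{x}+\iota(r_n).
\end{equation}
The function $\iota$ depends only on $(m,M,R,B,\eta,q)$, and $\iota(r)\to0$ as $r\to0$.
\end{lemma}

Define a truncated Wasserstein distance by
\[
\mathcal W_n=\inf\ \ex\min\left\{1,\ \frac{\|\ep_nn(\tdp-\that)-LH^{-1}Z\|}{L\sqrt d}\right\},
\]
where the infimum is over couplings of $\tdp$ with $Z\sim N_d(0,I_d)$, given $D_n$. The vector $LH^{-1}Z$ has norm of order $L\sqrt d$, so $\mathcal W_n$ is a relative error.

\begin{theorem}[CLT for the recentered ExpMech under convex loss]\label{thm:conditional}
If (A1) and (A2) hold and $r_n\to0$, then $\mathcal W_n\to0$. In particular, if $d$, $L$ and $H$ are fixed, then
\[
\ep_nn(\tdp-\that)\dlim N_d(0,L^2H^{-2}).
\]
\end{theorem}

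The proof compares each draw with its Gaussian counterpart through the logarithmic Sobolev and transportation inequalities. This comparison needs only subgradients and loses no factor of $d$. The geometric weights then keep the errors of earlier rounds from accumulating, however slowly the quadratic approximation improves.

\subsection{Optimality of the Covariance and of the Number of Draws}

A standard group-privacy argument shows that no mechanism improves the limit in Theorem~\ref{thm:conditional} throughout the class of losses.

\begin{proposition}[Optimality of the covariance]\label{prop:covariance}
Fix $H\succ0$, and let $f_\theta(s)=\theta^\top H\theta/2-s^\top\theta$ with $\Theta=\R^d$ and $\mathcal S=\ball(0,L/2)$. Let $\ep_n\to0$ and $\ep_nn\to\infty$. Suppose that $\ep_n$-GDP mechanisms $\mathcal M_n$ satisfy $\ep_nn(\mathcal M_n-\that)\dlim Y$ along every dataset sequence with $\that\to0$, for a single square-integrable $Y$. Then $\operatorname{Cov}(Y)\succeq L^2H^{-2}$.
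\end{proposition}

We next ask how many draws are needed. A \emph{$K$-draw procedure} accesses the data only through $K$ samples from laws $\Draw(c,\lambda,\tau)$ with $\tau\ge r_n$. The parameters may be chosen adaptively and at random, and the output is any function of the transcript. Each draw may thus use the whole budget.

For $\eta\in(0,1/4]$, let $\mathcal F_\eta$ consist of the smooth functions $G$ on $\R$ with $|G''-1|\le\eta$ and $G(\theta)=\theta^2/2$ for $|\theta|\ge1$. Taking $\mathcal S=\mathcal F_{1/4}$ and $f_\theta(s)=s(\theta)$ gives a loss on $\Theta=\R$ for which $L=1$ is valid. A dataset of $n$ copies of $G\in\mathcal F_\eta$ has $|\that|\le1$ and $\rho_n(R,\eta)=0$, with $H=1$.

\begin{theorem}[Accuracy of $K$ draws]\label{thm:draws}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{Upper bound.} Fix $K\ge1$ and $R,B>0$, and let $r_n\to0$. There is an $\ep_n$-GDP $K$-draw procedure whose distance to $\that$ is $O_p(r_n^{1-3^{-K}})$, uniformly over all dimensions and all datasets with $\|\that\|\le B$ and $\rho_n(R,m/4)\le Br_n$.
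\item[(ii)] \emph{Lower bound.} There is an absolute constant $c_*>0$ such that the following holds. Let $\eta\in(0,1/4]$, $K\ge1$ and $\kappa=c_*\eta/K$, and suppose $r_n^{3^{-K}}\le\kappa^2$. For every $K$-draw procedure there is $G\in\mathcal F_\eta$ such that, on $n$ copies of $G$, its distance to $\that$ exceeds $\kappa^5r_n^{1-3^{-K}}$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

Suppose $K\le(1-\gamma)\log_3\log(1/r_n)$ for a fixed $\gamma\in(0,1)$, and take $\eta=1/\log(1/r_n)$. Then $r_n^{-3^{-K}}\ge\exp\{\log^\gamma(1/r_n)\}$, which outgrows every power of $1/\kappa$. Part (ii) then gives a dataset sequence satisfying (A1) and (A2) on which the error is not $O_p(r_n)$. The $3J$ draws of Algorithm~\ref{alg:main} are therefore necessary for Theorem~\ref{thm:conditional}, up to a constant factor.

\section{Joint Asymptotics and Private Confidence Regions}\label{sec:jointsec}

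The records are now i.i.d. We verify local linearity for random data, deduce the joint limit, and studentize it. The model does not depend on $n$, except in Corollary~\ref{cor:growing}.

\subsection{Local Linearity at the Empirical Minimizer}

We use the following population conditions.
\begin{enumerate}
\item[\textbf{(A1$'$)}] \textbf{Risk Smoothness.} $\ex|f_\theta(S)|<\infty$ for all $\theta$. The risk $F$ has a minimizer $\theta_0\in\operatorname{int}\Theta$, is twice continuously differentiable near $\theta_0$, and has $H=\nabla^2F(\theta_0)\succ0$.
\item[\textbf{(A2$'$)}] \textbf{Nondegenerate Score.} $\fisher=\ex[\nabla f_{\theta_0}(S)\nabla f_{\theta_0}(S)^\top]\succ0$.
\item[\textbf{(A3$'$)}] \textbf{Loss Smoothness.} Almost surely, $f_\theta(S)$ is twice continuously differentiable on a fixed neighborhood $\mathcal U$ of $\theta_0$, and $\ex\sup_{\theta\in\mathcal U}\|\nabla^2f_\theta(S)\|<\infty$.
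\end{enumerate}
Under (A1$'$), the gradient $\nabla f_{\theta_0}(S)$ exists almost surely and has norm at most $L$, so $\fisher$ is well defined; see Appendix~\ref{app:linearity}. The population assumptions of \citet{CCA26} imply (A1$'$) and (A3$'$). Conditions (A1$'$) and (A2$'$) ask for no smoothness of the loss. They cover quantile and Huber regression with bounded covariates, an integrable response, and a bounded continuous conditional density, provided $\theta_0$ is interior and $H$ and $\fisher$ are nonsingular.

\begin{theorem}[Local linearity down to the scale $1/n$]\label{thm:linearity}
Suppose (A1$'$) holds. Then $\sqrt n(\that-\theta_0)\dlim N_d(0,H^{-1}\fisher H^{-1})$. For each $\eta>0$ there is a deterministic $R>0$ such that
\begin{enumerate}
\item[(i)] under (A2$'$), $\rho_n(R,\eta)=O_p(1/n)$;
\item[(ii)] under (A3$'$), $\Pr(\rho_n(R,\eta)=0)\to1$.
\end{enumerate}
\end{theorem}

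The sampling limit is classical \citep{Hab89,Nie92} and part (ii) is routine. Part (i) is the substantial claim, and it rests on two observations. First, the Taylor remainder of a convex loss is nonnegative, so its mean controls its variance. This gives linearity down to the scale $1/n$ around any deterministic point. Second, the cost of a union bound over the possible locations of $\that$ can be avoided. A failure of linearity must be visible in one half of the sample, while the other half makes each individual location unlikely.

\subsection{Joint Asymptotic Normality with the Recentered ExpMech}

\begin{theorem}[Joint asymptotic normality at the optimal scale]\label{thm:joint}
Suppose (A1$'$) holds and $\ep_nn\to\infty$. Let $\tdp$ be the $\ep_n$-GDP output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item \emph{Smooth convex loss.} Under (A3$'$), the joint limit \eqref{eq:joint} holds.
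\item \emph{General convex loss, vanishing budget.} Under (A2$'$), if $\ep_n\to0$, then \eqref{eq:joint} holds.
\item \emph{General convex loss, bounded budget.} Under (A2$'$), if $\sup_n\ep_n<\infty$, then $\ep_nn(\tdp-\that)=O_p(1)$.
\end{enumerate}
In cases 1 and 2, the conditional law of $\ep_nn(\tdp-\that)$ given $D_n$ converges weakly, in probability, to $N_d(0,L^2H^{-2})$.
\end{theorem}

For logistic regression at a fixed budget, the mechanism error thus has order $n^{-1}$, in place of the order $n^{-2/3}$ under balanced regularization. The same order $n^{-1}$ holds for quantile regression. The next result shows that the distinction between cases 2 and 3 is unavoidable.

\begin{proposition}[Necessity of a vanishing budget]\label{prop:median}
Let $f_\theta(s)=|\theta-s|$ on $\Theta=\R$, let $S$ be uniform on $[0,1]$, and let $\that$ be the $\lceil n/2\rceil$-th order statistic. Then (A1$'$) and (A2$'$) hold. Suppose $\ep_n$ is bounded and does not tend to zero. For no sequence of $\ep_n$-GDP mechanisms $\mathcal M_n$ does the conditional law of $\ep_nn(\mathcal M_n-\that)$ given $D_n$ converge weakly, in probability, to a nonrandom probability law.
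\end{proposition}

Because Lemma~\ref{lem:coupling} is dimension-free, the approximation also applies to nonsmooth models that grow with $n$.

\begin{corollary}[Growing dimension]\label{cor:growing}
Let the model depend on $n$ and satisfy (A1$'$), with $L\ge1$, $\sup_n\|\theta_0\|<\infty$ and $mI_d\preceq H\preceq MI_d$. Suppose that $F$ is twice continuously differentiable on $\ball(\theta_0,R_0)\subset\operatorname{int}\Theta$, with $\|\nabla^2F(\theta)-H\|\le\omega(\|\theta-\theta_0\|)$ there. Here $R_0>0$ and the nondecreasing function $\omega$ are fixed, and $\omega(0+)=0$. If
\[
L^2/n\to0,\qquad r_n\to0,\qquad \ep_n\sqrt d\,\log n\to0,
\]
then $\mathcal W_n\to0$ in probability.
\end{corollary}

When $L$ has order $\sqrt d$, budgets satisfying these conditions exist whenever $d^{3/2}\log n=o(n)$.

\subsection{Asymptotic Confidence Region}

Run Algorithm~\ref{alg:main} with $q=d+1$. Use $d$ reserved releases to form the matrix $\hat P_n$ whose columns are the probes of the standard basis vectors.

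For the last release, let $g_i$ be the projection of $\nabla f_p(s_i)$ onto $\ball(0,L)$, with $g_i=0$ if this gradient does not exist. The matrix $n^{-1}\sum_ig_ig_i^\top$ has Frobenius sensitivity at most $2L^2/n$. Adding independent $N(0,4L^2\sigma^2/d)$ noise to its entries is therefore $(\ep_nr_n/\sigma)$-GDP. Let $\hat\fisher_n$ be the Frobenius projection of the result onto the symmetric positive semidefinite matrices, and set
\[
\hat V_n=\hat P_n\Big(\hat\fisher_n+\frac{L^2}{\ep_n^2n}I_d\Big)\hat P_n^\top .
\]
The matrix $\hat P_n$ has a density, so $\hat V_n$ is invertible almost surely.

\begin{theorem}[Asymptotic confidence region]\label{thm:region}
Suppose (A1$'$) and (A2$'$) hold and $\ep_nn\to\infty$. Suppose also that $\sup_n\ep_n<\infty$ or that (A3$'$) holds. Then $\sqrt n\,\hat V_n^{-1/2}(\tdp-\theta_0)\dlim N_d(0,I_d)$. The region
\[
\mathcal C_n=\big\{\theta\in\R^d:\ n(\tdp-\theta)^\top\hat V_n^{-1}(\tdp-\theta)\le\chi^2_{d,1-\alpha}\big\}
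\]
is $\ep_n$-GDP, and $\Pr(\theta_0\in\mathcal C_n)\to1-\alpha$.
\end{theorem}

Here $\ep_n$ is the total budget, including covariance estimation. By comparison, the algorithm of \citet{CCA26} gives one third of the squared budget to the point estimate. At a fixed budget, the privacy term in $\hat V_n$ has order $n^{-1}$, whereas their balanced construction has $n^{-1/3}$. The non-private limit is recovered as soon as $\ep_nn^{1/2}\to\infty$; their condition under balanced tuning is $\ep_nn^{1/4}\to\infty$.

\section{Conclusion and Discussion}\label{sec:discussion}

The loss of accuracy caused by regularization can be removed by recentering. A doubly logarithmic number of RegExpMech draws attains the optimal rate and covariance, and this number is necessary up to a constant factor. Smoothness of the risk can replace smoothness of the loss.

Several limitations remain. We assume exact sampling. The results are asymptotic, our remainder bounds decay slowly, and we have not studied the method numerically. Proposition~\ref{prop:covariance} concerns the class of all losses with constant $L$, and a particular loss may permit less noise. Theorem~\ref{thm:draws}(ii) concerns procedures that use only draws, and its hard instances do not have uniformly Lipschitz Hessians. In growing dimension we approximate the error vector in Euclidean norm, which does not by itself give intervals for single coordinates. We do not know whether the last condition of Corollary~\ref{cor:growing} is sharp.

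\appendix
\section{Proofs}

We use two elementary facts about total variation (TV) distance.
\begin{enumerate}
\item[(T1)] If two laws have the same conditional law on a set, their TV distance is at most the larger of the two masses of its complement.
\item[(T2)] The TV distance between two sequentially generated transcripts is at most the expected sum of the TV distances between their one-step conditional laws. The expectation may be taken under either process.
\end{enumerate}
Both follow by maximal coupling. We write $H+\lambda$ for $H+\lambda I_d$, and $\|X\|_{L^2}=(\ex\|X\|^2)^{1/2}$.

\subsection{A Single Draw}

In this subsection and the next, we translate coordinates so that $\that=0$. For a draw with parameters $(c,\lambda,\tau)$, put
\[
k=\frac{d\lambda}{\tau^2},\qquad b=\frac{\lambda\|c\|}{m+\lambda},\qquad v=\frac{\tau}{\sqrt{\lambda(m+\lambda)}} .
\]
Its Gaussian counterpart is
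\[
G=\lambda(H+\lambda)^{-1}c+\{k(H+\lambda)\}^{-1/2}Z,\qquad Z\sim N_d(0,I_d).
\]
The first term has norm at most $b$, and the second has $L^2$ norm at most $v$.

\begin{lemma}[Surrogate draw]\label{lem:surrogate}
Suppose $\eta\le m/4$ and $\rho=\rho_n(R,\eta)\le mR/8$. There is a law $\tilde\pi$ on $\R^d$ within TV distance $8(b+v+\rho/m)/R$ of $\Draw(c,\lambda,\tau)$, and a coupling of $X\sim\tilde\pi$ with $Z$, such that
\[
\|X\|_{L^2}\le2(b+v+\rho/m),\qquad \|X-G\|_{L^2}\le\frac{2\{\eta(b+v)+\rho\}}{m+\lambda}.
\]
\end{lemma}

\begin{proof}
\emph{Part 1: Coupling.} Let $P$ be the projection onto $\ball(0,R)$, and put $\psi(h)=F_n(Ph)-(Ph)^\top H(Ph)/2$. By \eqref{eq:rho}, $\psi$ is bounded and $(\eta R+\rho)$-Lipschitz, and $\|\nabla\psi(h)\|\le\eta\|h\|+\rho$ almost everywhere in the ball. The last bound also holds outside the ball, because $\|h\|>R$ there.

Let $\gamma$ be the law of $G$, and define $d\tilde\pi\propto e^{-k\psi}d\gamma$. The covariance of $\gamma$ is at most $\varsigma^2I_d$, where $\varsigma^{-2}=k(m+\lambda)$. For such a Gaussian, the transportation inequality \citep{Tal96} and the logarithmic Sobolev inequality \citep{Gro75} state that
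\[
W_2^2(\tilde\pi,\gamma)\le2\varsigma^2\operatorname{KL}(\tilde\pi\|\gamma)\le\varsigma^4\,\ex_{\tilde\pi}\Big\|\nabla\log\frac{d\tilde\pi}{d\gamma}\Big\|^2 ,
\]
where $W_2$ is the quadratic Wasserstein distance. An optimal coupling therefore satisfies
\[
\|X-G\|_{L^2}\le\frac{\eta\|X\|_{L^2}+\rho}{m+\lambda}.
\]
The norm $\|X\|_{L^2}$ is finite because $\psi$ is bounded. The triangle inequality gives $\|X\|_{L^2}\le b+v+\|X\|_{L^2}/2+\rho/m$, which is the first bound. Substituting it in the display gives the second.

\emph{Part 2: Total Variation.} The laws $\tilde\pi$ and $\pi=\Draw(c,\lambda,\tau)$ agree conditionally on $\ball(0,R)$. Markov's inequality gives $\tilde\pi(\|h\|>R)\le2(b+v+\rho/m)/R$. By (T1), it remains to bound $\pi(\|h\|>R)$. We may assume $b,v\le R/8$, since the claim is trivial otherwise.

Let $U(h)=k[F_n(h)+\lambda\|h-c\|^2/2]$. Since $\Theta/2\subset\Theta$, a change of variables gives $\ex_\pi e^{U(h)-U(h/2)}\le2^d$. At radius $R/2$, every radial slope of $F_n$ is at least $(m-\eta)R/2-\rho\ge mR/4$. By convexity, each $h\in\Theta$ with $\|h\|>R$ satisfies
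\[
U(h)-U(h/2)\ge\frac{k\|h\|}2\Big(\frac{mR}4+\frac{3\lambda R}4-\lambda\|c\|\Big)\ge\frac{k(m+\lambda)R^2}{16}=\frac{dR^2}{16v^2}.
\]
Markov's inequality now gives $\pi(\|h\|>R)\le\big(2e^{-R^2/(16v^2)}\big)^d\le8v/R$.
\end{proof}

A \emph{surrogate run} of a procedure replaces each draw by its surrogate. We couple each surrogate, conditionally on the past, with a standard Gaussian vector as in the lemma. These couplings can be chosen measurably in the parameters \citep[Corollary 5.22]{Vil09}.

\subsection{Conditional Asymptotics}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Write $r=r_n$ and $\ell=\log(1/r)$, and take $\eta_0\le\min\{1,m/4\}$. Constants $C$ depend only on $m$ and $M$. We may assume that $r$ is below a threshold depending on $(m,M,R,B,\eta,q)$, by setting $\iota=1$ above it. For small $r$,
\[
\ell\le2^J\le2\ell,\qquad 2^Jr\le\sigma\le2^{J+1}r,\qquad e^{-1}\le\sigma^{2^{-J}}\le e^{-1/4}.
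\]
We may also assume
\[
\rho\le\sigma\le mR/8,\qquad B\sigma^{1/2}\le1,\qquad J\sigma\le\sigma^{3/4},\qquad\sigma^{1/4}\le\eta.
\]
Parts 1--3 concern the surrogate run.

\emph{Part 1: Pilot.} Put $\lambda_j=\sigma^{2^{1-j}}$, $a_j=\sigma^{1-2^{-j}}$ and $x_j=\ex\|c_j\|/a_j$. In the translated coordinates, $x_0\le B$. We have $\sigma/\sqrt{\lambda_j}=a_j$, $\lambda_ja_{j-1}=\sqrt{\lambda_j}\,a_j$ and $\rho\le a_j$. Lemma~\ref{lem:surrogate} thus gives
\[
x_j\le\frac2m\sqrt{\lambda_j}\,x_{j-1}+C .
\]
In particular, $x_1\le C$. Since $\sqrt{\lambda_j}\le\exp(-2^{J-j}/4)$, the multiplier is at most $1/2$ except in the last $C$ steps, where it is at most $2/m$. Hence $x_j\le C$ for all $j\ge1$. As $a_J\le e\sigma$, we obtain
\begin{equation}\label{eq:pilot}
\Pr(\|p\|>J\sigma)\le C/J .
\end{equation}
In Parts 2 and 3 we condition on a pilot with $\|p\|\le J\sigma$.

\emph{Part 2: Probes.} A probe has $c=p+u$ and $\lambda=\sigma^{1/2}$, so $b\le2\lambda/m$ and $v\le\sigma^{3/4}/\sqrt m$. Its Gaussian counterpart satisfies
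\[
\frac{G-p}{\lambda}-H^{-1}u=\{(H+\lambda)^{-1}-H^{-1}\}u-\frac{(H+\lambda)^{-1}Hp}{\lambda}+\frac{G-\ex G}{\lambda}.
\]
The expected norm of the right side is at most $C\sigma^{1/4}$. Lemma~\ref{lem:surrogate} also gives $\ex\|X-G\|/\lambda\le C(\eta+\sigma^{1/2})$. Hence, for every unit vector $u$,
\begin{equation}\label{eq:probe}
\ex\|\Probe(u)-H^{-1}u\|\le C\eta .
\end{equation}

\emph{Part 3: Corrected Draws.} Put $\sigma_j=2^{-j}\sigma$, and let $\ex_j$ denote expectation given the past before round $j$. Let $G_j$ and $Z_j$ be the Gaussian vectors coupled with $\theta_j$. The $Z_j$ are independent standard Gaussian vectors, independent of $p$. In this round, $b\le\|z_{j-1}\|$ and $v\le\sigma_j/\Lambda$.

Set $\Gamma=H^{-1}(I_d+H/\Lambda)^{1/2}$. The calculation behind \eqref{eq:quadratic} gives the identity
\[
\theta_j+H^{-1}Y_j=H^{-1}\{(H+\Lambda)\theta_j-\Lambda z_{j-1}\}=\frac{\sigma_j}{\sqrt d}\Gamma Z_j+H^{-1}(H+\Lambda)(\theta_j-G_j).
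\]
Since $\|H^{-1}(H+\Lambda)\|\le(m+\Lambda)/m$, Lemma~\ref{lem:surrogate} bounds the conditional expected norm of the last term by $C(\eta\|z_{j-1}\|+\eta\sigma_j+\rho)$. Next,
\[
Y_j=-\Lambda(H+\Lambda)^{-1}Hz_{j-1}+\Lambda(G_j-\ex_jG_j)+\Lambda(\theta_j-G_j),
\]
so $\ex_j\|Y_j\|\le C(\|z_{j-1}\|+\sigma_j+\rho)$. Applying \eqref{eq:probe} conditionally on $Y_j$, we conclude that
\begin{equation}\label{eq:round}
y_j=\frac{\sigma_j}{\sqrt d}\Gamma Z_j+\Delta_j,\qquad \ex_j\|\Delta_j\|\le C(\eta\|z_{j-1}\|+\eta\sigma_j+\rho).
\end{equation}
Averaging gives
\begin{equation}\label{eq:average}
z_j=\frac{\sigma}{\sqrt{dN_j}}\Gamma\bar Z_j+\frac1{N_j}\sum_{i\le j}4^i\Delta_i,\qquad \bar Z_j=N_j^{-1/2}\sum_{i\le j}2^iZ_i\sim N_d(0,I_d).
\end{equation}

Let $\beta_j=J\sigma+\sum_{i\le j}4^i\,\ex\|\Delta_i\|$. Since $N_j\ge4^j$ for $j\ge1$ and $\|z_0\|\le\beta_0$, we have $\ex\|z_j\|\le C2^{-j}\sigma+4^{-j}\beta_j$ for all $j\ge0$. Then \eqref{eq:round} yields
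\[
\beta_j\le(1+C\eta)\beta_{j-1}+C\eta2^j\sigma+C4^j\rho .
\]
Choose $\eta_0$ so that $C\eta_0\le1/2$ in this inequality. Summing geometric series gives
\[
\beta_j\le(3/2)^jJ\sigma+C(\eta2^j\sigma+4^j\rho).
\]
It follows that $\ex\|z_j\|\le CJ\sigma$ for all $j$, and that
\[
\beta_J/N_J\le2J(3/4)^Jr+C(\eta r+\rho).
\]
As $r\to0$, we have $J(3/4)^J\to0$, $\sigma/(r\sqrt{N_J})\to1$ and $\|\Gamma-H^{-1}\|\le C/\Lambda\to0$. Put $Z=\bar Z_J$. For small $r$, \eqref{eq:average} gives
\begin{equation}\label{eq:final}
\ex\big\|z_J-rd^{-1/2}H^{-1}Z\big\|\le C(\eta r+\rho).
\end{equation}

\emph{Part 4: The Actual Run.} By Part 1, each pilot draw has $\ex(b+v+\rho/m)\le C\sigma^{1/2}$. By Parts 2 and 3, the same holds for every later draw when $\|p\|\le J\sigma$. Apply Lemma~\ref{lem:surrogate}, (T2) and \eqref{eq:pilot}. The actual and surrogate transcripts, including one extra probe, are then within TV distance $C/J+CJ\sigma^{1/2}/R$, which tends to zero with $r$.

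Couple the two transcripts maximally, and recall that $rd^{-1/2}=L/(\ep_nn)$. Markov's inequality applied to \eqref{eq:final} and \eqref{eq:probe}, together with \eqref{eq:pilot}, proves \eqref{eq:coupling} and \eqref{eq:pilotprobe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conditional}]
Fix $\eta\le\eta_0$, and take $R$ from (A2). Using $x=\sqrt\eta$ in \eqref{eq:coupling} gives, for large $n$,
\begin{equation}\label{eq:W}
\mathcal W_n\le\sqrt\eta+\frac{C\{\eta+\rho_n(R,\eta)/r_n\}}{\sqrt\eta}+\iota(r_n).
\end{equation}
Let $n\to\infty$ and then $\eta\to0$. In fixed dimension, $\mathcal W_n\to0$ implies weak convergence.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:covariance}]
Fix $t>0$ and a unit vector $w$, and put $j=\lfloor t/\ep_n\rfloor=o(n)$. Let $D_n$ have $j$ records equal to $-Lw/2$ and all others zero. Let $D_n'$ have $Lw/2$ in those $j$ places. Both minimizers tend to zero, and $\ep_nn\{\that(D_n')-\that(D_n)\}\to tLH^{-1}w$.

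The laws of $\ep_nn\{\mathcal M_n-\that(D_n)\}$ on $D_n'$ and $D_n$ thus converge to those of $Y+tLH^{-1}w$ and $Y$. Their $\chi^2$-divergence is at most $e^{t^2}-1$ by group privacy. This bound passes to the limit by weak lower semicontinuity. For every $u\in\R^d$, the Cauchy--Schwarz inequality gives
\[
t^2L^2(u^\top H^{-1}w)^2\le(e^{t^2}-1)\operatorname{Var}(u^\top Y).
\]
Let $t\to0$ and maximize over $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:draws}]
Write $r=r_n$.

\emph{Part 1: Upper Bound.} Put $\tau=\sqrt K\,r$ and $\lambda_j=\tau^{2\cdot3^{-j}}$. Starting from $c_0=0$, sample $c_j\sim\Draw(c_{j-1},\lambda_j,\tau)$ and output $c_K$. This is $\ep_n$-GDP by composition. The numbers $a_j=\tau^{1-3^{-j}}$ satisfy $\lambda_ja_{j-1}=\tau/\sqrt{\lambda_j}=a_j$. By Lemma~\ref{lem:surrogate} and induction, the surrogate run has $\ex\|c_j-\that\|\le Ca_j$, with $C$ depending on $(m,B,K)$. By (T2), its TV distance from the actual run is $O(a_1)\to0$.

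\emph{Part 2: Hard Instances.} Fix a smooth $\phi:\R\to[-1,1]$ supported in $[-1,1]$, with $\phi=1$ on $[-1/4,1/4]$ and $\int\phi=0$. Choose $c_*$ so that $\kappa\le1/(24K)$ and $\kappa\|\phi'\|_\infty\le\eta$. Now put $a_j=(\kappa^3r)^{1-3^{-j}}$ for $0\le j\le K$. The hypothesis $r^{3^{-K}}\le\kappa^2$ gives
\begin{equation}\label{eq:radii}
a_j\le\kappa^4a_{j-1},\qquad a_j^3\le\kappa^5r^2a_{j-1},\qquad a_K\ge\kappa^3r^{1-3^{-K}} .
\end{equation}
Let $\xi_1,\dots,\xi_{K+1}$ be independent, with $\xi_j$ uniform on $[-\kappa a_{j-1},\kappa a_{j-1}]$. Put $x_0=0$, $x_j=x_{j-1}+\xi_j$ and $\mathcal J_j=[x_j-a_j,x_j+a_j]$. Define $G_j$ to equal $\theta^2/2$ for $|\theta|\ge1$ and to have derivative
\[
G_j'(\theta)=\theta-\sum_{i\le j}\xi_i\,\phi\Big(\frac{\theta-x_{i-1}}{a_{i-1}}\Big).
\]
Term $i+1$ is supported in $\mathcal J_i$, on which all earlier terms are constant. At each point, at most one term therefore has a nonzero derivative. Hence $G_j\in\mathcal F_\eta$, and its minimizer is $x_j$. Since $\int\phi=0$, the difference $G_{K+1}-G_j$ vanishes outside $\mathcal J_j$. Its absolute value is at most $\sum_{i>j}\kappa a_{i-1}^2\le a_j^2$.

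The actual experiment has $F_n=G_{K+1}$. In a reference experiment, the $j$-th request is instead answered using $G_j$. There the $j$-th request $(c,\lambda,\tau)$ and $x_{j-1}$ are jointly independent of $\xi_j$.

\emph{Part 3: Comparison of One Draw.} We bound the TV distance between the answers to the $j$-th request under $G_j$ and $G_{K+1}$. Put $k=\lambda/\tau^2\le\lambda/r^2$. If $ka_j^2\le\kappa$, the ratio of the two densities lies in $[e^{-2\kappa},e^{2\kappa}]$, so the distance is at most $2\kappa$.

Suppose instead that $ka_j^2>\kappa$. Then $\lambda>\kappa r^2/a_j^2$, and \eqref{eq:radii} gives $\min\{1,\lambda\}a_{j-1}\ge a_j/\kappa^4$. Except on an event of reference probability at most $\kappa$, we have $|c-x_j|\ge\kappa^2a_{j-1}$; assume this. Let $G$ be either of the two functions, let $x^*\in\mathcal J_j$ be its minimizer, and let $\theta^*$ be the mode of the draw. Then $|c-x^*|\ge\kappa^2a_{j-1}/2$. From $G'(\theta^*)=\lambda(c-\theta^*)$ and $1/2\le G''\le2$,
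\[
|\theta^*-x^*|\ge\frac{\lambda|c-x^*|}{\lambda+2}\ge\frac{\min\{1,\lambda\}}3\cdot\frac{\kappa^2a_{j-1}}2\ge\frac{a_j}{6\kappa^2}.
\]
Thus $\theta^*$ is at distance at least $a_j/(6\kappa^2)-2a_j\ge a_j/\kappa$ from $\mathcal J_j$.

The negative log-density $U$ of the draw is $(k/2)$-strongly convex. Integration by parts gives $\ex[U'(\theta)(\theta-\theta^*)]=1$, so $\ex(\theta-\theta^*)^2\le2/k<2a_j^2/\kappa$. By Chebyshev's inequality, both laws give mass at most $2\kappa$ to $\mathcal J_j$. They agree conditionally on its complement, so (T1) bounds their distance by $2\kappa$.

\emph{Part 4: Conclusion.} Each request contributes at most $3\kappa$ in expectation. By (T2), the joint laws of the $\xi_j$ and the transcript in the two experiments are within TV distance $3K\kappa\le1/8$. In the reference experiment, the output and $x_K$ are jointly independent of $\xi_{K+1}$. The output is therefore within $\kappa a_K/8$ of $x_{K+1}$ with probability at most $1/8$. In the actual experiment this probability is at most $1/4$, and the same bound holds for some fixed value of $(\xi_j)$. Finally, $\kappa a_K/8\ge\kappa^5r^{1-3^{-K}}$ by \eqref{eq:radii}.
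\end{proof}

\subsection{Local Linearity}\label{app:linearity}

Averaging the Lipschitz condition over $s'$ shows that $\theta\mapsto f_\theta(s)-F(\theta)$ is $L$-Lipschitz. Let $F$ be differentiable at an interior point $x$. Every $g\in\partial f_x(s)$ then satisfies $\|g-\nabla F(x)\|\le L$. The one-sided derivatives of the loss at $x$ in two opposite directions have a nonnegative sum with mean zero. Applying this to the coordinate directions shows that $\nabla f_x(S)$ exists almost surely and has mean $\nabla F(x)$. The suprema over subgradients used below are upper semicontinuous functionals of the convex functions involved, and hence measurable.

The first lemma is a quantitative form of the familiar fact that pointwise convergence of convex functions implies convergence of their subgradients.

\begin{lemma}[From a net to subgradients]\label{lem:net}
Let $Q(v)=v^\top Hv/2$ with $0\preceq H\preceq MI_d$. Let $\nu\le1/4$, and let $\mathcal N\subset\ball(0,3)$ be a finite $\nu$-net of that ball. If $\varphi$ is convex on $\ball(0,3)$ and $|\varphi-Q|\le\nu^2$ on $\mathcal N$, then $\|g-Hv\|\le(6M+4)\nu$ whenever $\|v\|\le1$ and $g\in\partial\varphi(v)$.
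\end{lemma}

\begin{proof}
Each $y\in\ball(0,2)$ lies in the convex hull of $\mathcal N\cap\ball(y,2\nu)$. Otherwise some unit vector $w$ has $w^\top(a-y)<0$ for all $a$ in that set, which fails for a net point within $\nu$ of $y+\nu w$. Convexity therefore gives $\varphi(y)\le Q(y)+(2M+1)\nu^2$.

For $\|v\|\le1$, choose $a\in\mathcal N$ within $\nu$ of $v$. Then
\[
\varphi(v)\ge2\varphi(a)-\varphi(2a-v)\ge Q(v)-(3M+3)\nu^2 .
\]
For every unit vector $w$, the two bounds give $\nu g^\top w\le\varphi(v+\nu w)-\varphi(v)\le\nu w^\top Hv+(6M+4)\nu^2$.
\end{proof}

Let $m$ and $M$ bound the eigenvalues of $H$. Since $\rho_n$ is nonincreasing in $\eta$, it suffices to consider $\eta\le\min\{1,m/2\}$. Put $\nu=\eta/(12M+8)$. Choose $R\le1$ so that $\ball(\theta_0,4R)\subset\operatorname{int}\Theta$ and $\|\nabla^2F-H\|\le\nu^2/9$ on this ball.

For a nonempty $A\subset\{1,\dots,n\}$, let $F_A$ be the average loss over $A$. For deterministic $x\in\ball(\theta_0,R)$, define
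\[
W_A(x)=\frac{|A|}{L}\sup\Big\{\big(\|g-\nabla F_A(x)-Hh\|-\eta\|h\|\big)_+:\ \|h\|\le R,\ g\in\partial F_A(x+h)\Big\}.
\]
We write $W(x)$ when $A$ is the whole sample.

\begin{lemma}[Linearity around a deterministic point]\label{lem:fixed}
We have $W_A(x)\le2|A|$. There are $C,c>0$, depending only on $M$ and $\eta$, such that
\[
\Pr(W_A(x)>w)\le e^{Cd-cw}\qquad\text{for }0<w\le R|A|/L.
\]
\end{lemma}

\begin{proof}
Both $g$ and $\nabla F_A(x)$ are within $L$ of the corresponding population gradients. Also $\|\nabla F(x+h)-\nabla F(x)-Hh\|\le\eta\|h\|$. This proves the first claim.

For $0<u\le R$ and $\|v\|\le3$, let
\[
X=u^{-2}\{f_{x+uv}(S)-f_x(S)-u\,v^\top\nabla f_x(S)\}.
\]
Convexity gives $X\ge0$, and Taylor's theorem for $F$ gives $|\ex X-Q(v)|\le\nu^2/2$. The Lipschitz property of $f_\theta(S)-F(\theta)$ gives $|X-\ex X|\le6L/u$. Consequently,
\[
\operatorname{Var}(X)\le\frac{6L}u\,\ex|X-\ex X|\le\frac{12L}u\,\ex X\le\frac{CL}u .
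\]
By Bernstein's inequality, the average of $X$ over $A$ is within $\nu^2$ of $Q(v)$, except with probability $2e^{-c|A|u/L}$. This average is a convex function of $v$. Apply Lemma~\ref{lem:net} with a net of at most $(7/\nu)^d$ points. Except with probability $2(7/\nu)^de^{-c|A|u/L}$, we obtain
\begin{equation}\label{eq:scale}
\|g-\nabla F_A(x)-Hh\|\le\eta u/2\qquad\text{for all }\|h\|\le u,\ g\in\partial F_A(x+h).
\end{equation}

Put $u_0=Lw/|A|\le R$, and use the scales $u_i=\min\{2^iu_0,R\}$ until $R$ is reached. For $\|h\|\le R$, the smallest scale that is at least $\|h\|$ is at most $\max\{u_0,2\|h\|\}$. If \eqref{eq:scale} holds at all these scales, then $W_A(x)\le w$. Since $u_i\ge2^{i-1}u_0$, the failure probability is at most $2(7/\nu)^d\sum_{i\ge0}e^{-c2^{i-1}w}$. This gives the bound for $w\ge1$ after adjusting the constants. For $w<1$ the bound is trivial once $C\ge c$.
\end{proof}

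We record two deterministic consequences of the definition of $W$. First, put
\[
t_n=\frac2m\Big(\|\nabla F_n(\theta_0)\|+\frac{LW(\theta_0)}n\Big).
\]
If $t_n<\|h\|\le R$, every $g\in\partial F_n(\theta_0+h)$ has $g^\top h>0$. When $t_n<R$, convexity then shows that minimizers exist and all lie in $\ball(\theta_0,t_n)$. Since $0\in\partial F_n(\that)$,
\begin{equation}\label{eq:consistency}
\|\that-\theta_0\|\le t_n,\qquad \|\nabla F_n(\theta_0)+H(\that-\theta_0)\|\le\eta t_n+LW(\theta_0)/n .
\end{equation}

Second, let $x\in\ball(\theta_0,R)$ be a point of differentiability of $F_n$ with $\|x-\that\|\le\zeta\le R/2$. Apply the definition of $W(x)$ at $\that$, with $g=0$, and then at $\that+h$ for $\|h\|\le R/2$. This gives
\begin{equation}\label{eq:transfer}
\|\nabla F_n(x)\|\le(M+1)\zeta+\frac{LW(x)}n,\qquad \rho_n(R/2,\eta)\le2(M+1)\zeta+\frac{2LW(x)}n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linearity}]
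Constants may now depend on the fixed model and on $\eta$. The two claims of Lemma~\ref{lem:fixed} together give
\begin{equation}\label{eq:tail}
\Pr(W_A(x)>w)\le Ce^{-cw}\qquad\text{for all }w>0,
\end{equation}
uniformly in $A$ and $x\in\ball(\theta_0,R)$. Hence $t_n=O_p(n^{-1/2})$. Since $\eta$ is arbitrary, \eqref{eq:consistency} gives $\that-\theta_0=-H^{-1}\nabla F_n(\theta_0)+o_p(n^{-1/2})$, and the sampling limit follows.

\emph{Part 1: Anti-Concentration.} Assume (A2$'$). Subgradients of a convex function converge to its gradient at a point of differentiability. Bounded convergence therefore gives
\begin{equation}\label{eq:gradcont}
\ex\sup\big\{\|g-\nabla f_{\theta_0}(S)\|:\ \|\theta-\theta_0\|\le t,\ g\in\partial f_\theta(S)\big\}\to0\qquad(t\to0).
\end{equation}
Thus $\Sigma_x=\operatorname{Cov}(\nabla f_x(S))\succeq cI_d$ for all $x$ near $\theta_0$. The centered gradient has norm at most $L$. By a third-order Taylor bound, for $\|u\|\le1/L$,
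\[
\big|\ex e^{iu^\top\nabla f_x(S)}\big|\le1-\tfrac12u^\top\Sigma_xu+\tfrac16u^\top\Sigma_xu\le e^{-c\|u\|^2/3}.
\]
Esseen's concentration inequality \citep[Lemma 7.17]{TV06} states that every random vector $X$ in $\R^d$ satisfies
\[
\sup_a\Pr(\|X-a\|\le t)\le C_d\,t^d\int_{\|u\|\le1/t}|\ex e^{iu^\top X}|\,du .
\]
For $t\ge L$ and $x$ near $\theta_0$, we conclude that
\begin{equation}\label{eq:anti}
\sup_a\Pr\Big(\Big\|\sum_{i\in A}\nabla f_x(s_i)-a\Big\|\le t\Big)\le Ct^d|A|^{-d/2}.
\end{equation}

\emph{Part 2: Proof of (i).} Let $\hat x$ be a nearest point to $\that$ in the lattice $\theta_0+n^{-1}\mathbb Z^d$. Almost surely, all $n$ losses are differentiable at all lattice points of $\ball(\theta_0,R)$. Fix $T\ge1$, and let $\mathcal G$ be the set of lattice points in $\ball(\theta_0,T/\sqrt n)$. Then $|\mathcal G|\le CT^dn^{d/2}$. Also, $\limsup_n\Pr(\hat x\notin\mathcal G)\to0$ as $T\to\infty$. We take $n$ large and work on the event $t_n<R$, whose probability tends to one.

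Split the sample into fixed halves $A_1$ and $A_2$, each of size at least $n/3$. Put $W^*(x)=\max_iW_{A_i}(x)$. The sum rule for subdifferentials gives $W(x)\le W_{A_1}(x)+W_{A_2}(x)\le2W^*(x)$.

Let $w\ge1$ be an integer, and suppose that $\hat x\in\mathcal G$ and $w<W^*(\hat x)\le w+1$. By \eqref{eq:transfer} with $\zeta=\sqrt d/n$, some $x\in\mathcal G$ and $i\in\{1,2\}$ satisfy
\begin{equation}\label{eq:twoevents}
W_{A_i}(x)>w\qquad\text{and}\qquad\Big\|\sum_{l=1}^n\nabla f_x(s_l)\Big\|\le Cw .
\end{equation}
Fix $x$ and $i$, and condition on the records in $A_i$. They determine the first event in \eqref{eq:twoevents}. By \eqref{eq:anti}, applied to the other half, the second event has conditional probability at most $Cw^dn^{-d/2}$. Using \eqref{eq:tail} and summing over $x$, $i$ and $w$, we find for every integer $w_0\ge1$ that
\[
\Pr\big(t_n<R,\ \hat x\in\mathcal G,\ W^*(\hat x)>w_0\big)\le CT^d\sum_{w\ge w_0}w^de^{-cw}.
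\]
The right side does not depend on $n$ and tends to zero as $w_0\to\infty$. Hence $W(\hat x)=O_p(1)$, and \eqref{eq:transfer} gives $\rho_n(R/2,\eta)=O_p(1/n)$.

\emph{Part 3: Proof of (ii).} Under (A3$'$), dominated convergence gives $H=\ex\nabla^2f_{\theta_0}(S)$. It also lets us shrink $R$ so that
\[
\ex\sup_{\theta\in\ball(\theta_0,2R)}\|\nabla^2f_\theta(S)-\nabla^2f_{\theta_0}(S)\|<\eta/2 .
\]
By the law of large numbers and consistency, with probability tending to one, $\|\nabla^2F_n-H\|\le\eta$ on that ball and $\|\that-\theta_0\|\le R$. Since $\nabla F_n(\that)=0$, integration along segments gives $\rho_n(R,\eta)=0$. Both conclusions persist when $R$ is decreased.
\end{proof}

\subsection{Joint Asymptotics and Confidence Regions}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Put $X_n=\sqrt n(\that-\theta_0)$ and $X_n'=\ep_nn(\tdp-\that)$. In cases 1 and 2, Theorem~\ref{thm:linearity} gives $\rho_n(R,\eta)/r_n\to0$ in probability, for each $\eta$ and a suitable deterministic $R$. The hypotheses of Lemma~\ref{lem:coupling} then hold with $B=\|\theta_0\|+1$, with probability tending to one. The function $\iota$ does not depend on the dataset, so \eqref{eq:W} gives $\mathcal W_n\to0$ in probability. This is the conditional limit.

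For $u,v\in\R^d$, bounded convergence now gives
\[
\ex e^{iu^\top X_n+iv^\top X_n'}=\ex\big[e^{iu^\top X_n}\,\ex(e^{iv^\top X_n'}\mid D_n)\big]=\ex[e^{iu^\top X_n}]\,e^{-L^2v^\top H^{-2}v/2}+o(1).
\]
Together with the sampling limit, this proves \eqref{eq:joint}.

In case 3, $\rho_n(R,\eta_0)=O_p(1/n)=O_p(r_n)$. By taking $B$ large, we make the hypotheses of Lemma~\ref{lem:coupling} hold with limiting probability arbitrarily close to one. Taking $x$ large in \eqref{eq:coupling} shows that $X_n'$ is tight.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:median}]
Here $\theta_0=1/2$, $H=2$ and $\fisher=1$. Suppose that the stated convergence holds, and pass to a subsequence on which $\ep_n\to\ep\in(0,\infty)$. The conditional law of $n(\mathcal M_n-\that)$ then converges in probability to the law of some $Y$. Choose $x>0$ such that $\pm x$ are continuity points of this law and $\Pr(|Y|\ge x)<\Phi(-\ep/2)$.

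Obtain $D_n'$ by replacing $s_1$ with an independent copy $s_1'$, and let $\that'$ be its median. The conditional convergence holds for both datasets, since they have the same law. Put $j=\lceil n/2\rceil$, and let $V_{(\cdot)}$ be the order statistics of the $n-1$ common records. If $s_1<V_{(j-1)}$ and $s_1'>V_{(j)}$, then $\that'-\that=V_{(j)}-V_{(j-1)}$. This spacing, multiplied by $n$, converges to a standard exponential variable. Hence
\[
\liminf\Pr\{n(\that'-\that)>2x\}\ge e^{-2x}/4>0 .
\]
On this event, test $D_n$ against $D_n'$ by rejecting when the output exceeds $\that+x/n$. Given the two datasets, the errors sum to at most $\Pr(|Y|\ge x)+o_p(1)$. For large $n$, some neighboring pair therefore violates the lower bound $2\Phi(-\ep_n/2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growing}]
For each $\eta$, the radius $R$ of Appendix~\ref{app:linearity} can be chosen independently of $n$. Take a $(1/n)$-net of $\ball(\theta_0,R)$ with at most $(3n)^d$ points, and add $\theta_0$ to it. We have
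\[
Ld\log n/n=r_n\,\ep_n\sqrt d\log n=o(r_n),
\]
so Lemma~\ref{lem:fixed} applies with $w=C'd\log n$ for large $n$. If $C'$ is large enough, then with probability tending to one, $W(x)\le C'd\log n$ at every net point.

Since $\ex\|\nabla F_n(\theta_0)\|^2\le L^2/n\to0$, \eqref{eq:consistency} gives $\|\that-\theta_0\|\to0$ in probability. Then \eqref{eq:transfer}, with $\zeta=1/n$, gives $\rho_n(R/2,\eta)=O_p(Ld\log n/n)=o_p(r_n)$. The conclusion follows from \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Privacy follows from Proposition~\ref{prop:privacy}.

\emph{Part 1: Covariance Estimates.} Under either hypothesis, Theorem~\ref{thm:linearity} gives $\rho_n(R,\eta)=O_p(r_n)$ for each $\eta$ and a suitable $R$. The constant $C$ in \eqref{eq:pilotprobe} depends on neither $B$ nor $\eta$. Letting $\eta\to0$ therefore shows that $\hat P_n\to H^{-1}$ in probability. Also $p\to\theta_0$ in probability, because $J\sigma\to0$.

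Given the data, $p$ has a density, so every $\nabla f_p(s_i)$ exists almost surely. Projection onto $\ball(0,L)$ is a contraction that fixes $\nabla f_{\theta_0}(s_i)$. Hence \eqref{eq:gradcont} and Markov's inequality give $n^{-1}\sum_i\|g_i-\nabla f_{\theta_0}(s_i)\|\to0$ in probability. The law of large numbers and $\sigma\to0$ then give $\hat\fisher_n\to\fisher$ in probability.

\emph{Part 2: Studentization.} We use subsequences, as in \citet{CCA26}. Put $\chi_n=1/(\ep_n\sqrt n)$, so that $\sqrt n(\tdp-\theta_0)=X_n+\chi_nX_n'$. Any subsequence has a further subsequence along which $\ep_n$ converges in $[0,\infty]$ and $\chi_n^2/(1+\chi_n^2)\to a\in[0,1]$. Along it,
\[
\frac{\hat V_n}{1+\chi_n^2}\xrightarrow{P}V=H^{-1}\{(1-a)\fisher+aL^2I_d\}H^{-1}\succ0 .
\]
If (A3$'$) holds or $\ep_n\to0$, then \eqref{eq:joint} gives $(X_n+\chi_nX_n')/(1+\chi_n^2)^{1/2}\dlim N_d(0,V)$. Otherwise $\ep_n$ has a finite positive limit. Then $\chi_n\to0$ and $X_n'$ is tight by case 3 of Theorem~\ref{thm:joint}, so the same convergence holds with $a=0$. Slutsky's theorem gives the standard normal limit along the further subsequence, and hence along the full sequence. Taking squared norms proves the coverage statement.
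\end{proof}

\end{document}
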